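# Tensor Restricted Isometry Property for Ensembles with No Randomness Along the Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense sub-Gaussian ensemble satisfies the tensor restricted isometry property (t-RIP) at tubal rank $r$ with $O(\delta^{-2}r(n_1+n_2)n_3)$ measurements. Each of these measurements gives an independent random weight to every entry of the tensor. We ask whether randomness along the third mode is needed, and show that it is not. Combine independent sub-Gaussian $n_1\times n_2$ masks with the vectors of any fixed equal-norm tight frame of $\mathbb R^{n_3}$. In the range $m\le n_1n_2n_3$, the t-RIP then holds with probability $1-\varepsilon$ once
$$m\ge C\delta^{-2}n_3\big(r(n_1+n_2)+\log(n_3/\varepsilon)\big).$$
For Gaussian frame-by-frame sensing this condition is also necessary, up to the constant. The result follows from a deviation inequality on arbitrary sets for independent rows with different covariances. It replaces the $\gamma_2$-functional of the chaos method, which provably loses a factor $\log n_3$ here, by a sequential Gaussian width.

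## 1 Introduction

Low-rank tensor recovery seeks a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ from data $y=\mathfrak M(\mathcal X)+e$, where $\mathfrak M$ is a linear map into $\mathbb R^m$ and $\|e\|_2\le\beta$. When rank is measured through the t-SVD [3], a standard estimator minimizes the tensor nuclear norm:
$$\min_{\mathcal X}\|\mathcal X\|_\circledast\quad\text{subject to}\quad\|y-\mathfrak M(\mathcal X)\|_2\le\beta. \tag{1}$$
Uniform guarantees usually rest on the t-RIP [2]. Its constant $\delta_r$ is the least number such that
$$(1-\delta_r)\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le(1+\delta_r)\|\mathcal X\|_F^2$$
for all $\mathcal X$ of tubal rank at most $r$.

In 2018, Lu et al. [4] proved that (1) recovers a fixed tensor from $O(r(n_1+n_2-r)n_3)$ Gaussian measurements. In 2019, Zhang et al. [1] proved that dense sub-Gaussian ensembles have $\delta_r\le\delta$ with probability $1-\varepsilon$ when
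$$m\ge C\delta^{-2}\max\{r(n_1+n_2+1)n_3,\ \log(1/\varepsilon)\}. \tag{2}$$
They motivate the problem by video and hyperspectral imaging. There the third index is time or wavelength, and a measurement often applies one spatial mask to a single frame or to a prescribed mixture of frames:
$$y_i=\Big\langle A_i,\ \sum_{k=1}^{n_3}b_i(k)X^{(k)}\Big\rangle . \tag{3}$$
Only the mask $A_i$ is random. This leads to the question of the present paper: *does the rate (2) survive when the weights $b_i$ along the tubes are deterministic?*

The closest earlier work concerns random block-diagonal matrices. Eftekhari et al. [6] treated sparse vectors, and Koep et al. [7] treated group-sparse vectors. Like [1], both use the chaos bound of Krahmer, Mendelson and Rauhut [5], and both incur multiplicative logarithms. Tensor-structured maps with random factors in every mode have been studied for other notions of rank [8] and for subspaces [9]. The matrix deviation inequality [10] has no logarithmic loss, but it requires isotropic rows, and the rows in (3) have different, degenerate covariances. We know of no earlier optimal t-RIP bound for (3).

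Our contributions are as follows.

- We prove a deviation inequality on arbitrary sets for rows with different covariances (Theorem 1).
- We deduce the t-RIP for every deterministic tube code (Theorem 2). This contains (2), and gives the same rate for (3) with an equal-norm tight frame whenever $\log(n_3/\varepsilon)\le r(n_1+n_2)$ and $m\le n_1n_2n_3$.
- For spectrally flat codes, including frame-by-frame sensing, we obtain uniform robust recovery by (1) at this rate (Corollary 2).
- We prove matching lower bounds (Theorem 3).

Section 2 fixes notation and Section 3 collects probabilistic tools. Section 4 states and proves the main results. Section 5 proves their optimality, and Section 6 concludes.

## 2 Notations and preliminaries

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\|Y\|_{L_p}=(\mathbb E|Y|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants. The $k$-th frontal slice, or frame, of $\mathcal X$ is $X^{(k)}$. The tensor $\mathcal X\times_3B$ is obtained by applying the matrix $B$ to every tube.

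Let $f_1,\dots,f_{n_3}$ be the orthonormal Fourier basis of $\mathbb C^{n_3}$. Put $\hat X_\omega=\mathcal X\times_3f_\omega^*$, and let $\hat X$ be the block-diagonal matrix with these blocks. Then $\|\hat X\|_F=\|\mathcal X\|_F$.

**Definition 1 (Tubal rank and nuclear norm [3, 4]).** The tubal rank is $\operatorname{rank}_t\mathcal X=\max_\omega\operatorname{rank}\hat X_\omega$. The average rank is $n_3^{-1}\operatorname{rank}\hat X$. The tensor nuclear norm is $\|\mathcal X\|_\circledast=n_3^{-1/2}\|\hat X\|_*$.

For an integer $r\ge1$ we use the sets
$$T_r=\{\|\mathcal X\|_F=1,\ \operatorname{rank}_t\mathcal X\le r\}\ \subset\ T_r^\circledast=\{\|\mathcal X\|_F=1,\ \|\mathcal X\|_\circledast\le\sqrt r\}.$$

**Definition 2 (Tube code).** A tube code is a list of deterministic real matrices $B_1,\dots,B_m$ of a common size, with $\sum_iB_i^TB_i=I_{n_3}$. Let $K$ be the number of distinct matrices in the list, and put
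$$\mu=\max_i\|B_i\|^2,\qquad \tau=\max_i\|B_i\|_F^2,\qquad \nu=n_3\max_{i,\omega}|B_if_\omega|^2 .$$
Given random tensors $\mathcal A_i$, the associated ensemble is
$$\mathfrak M(\mathcal X)_i=\langle\mathcal A_i,\mathcal X\times_3B_i\rangle,\qquad i=1,\dots,m. \tag{4}$$

The main examples are the following.

| Ensemble | $B_i$ | $K$ | $\mu$ | $\tau$ | $\nu$ |
|---|---|---|---|---|---|
| Dense, as in [1] | $I/\sqrt m$ | $1$ | $1/m$ | $n_3/m$ | $n_3/m$ |
| Frame-by-frame | $e_k^T/\sqrt{m_0}$, each used $m_0=m/n_3$ times | $n_3$ | $n_3/m$ | $n_3/m$ | $n_3/m$ |
| Separable, as in (3) | $b_i^T$, an equal-norm tight frame | $\le m$ | $n_3/m$ | $n_3/m$ | depends on the code |

For instance, any $n_3$ columns of an $m\times m$ Hadamard matrix, divided by $\sqrt m$, give a separable code.

## 3 Probabilistic tools

**Definition 3 (Sub-Gaussian entries).** A random array is $\alpha$-sub-Gaussian if its entries are independent, have mean zero and variance one, and satisfy $\mathbb Ee^{\theta\xi}\le e^{\alpha^2\theta^2/2}$ for all $\theta\in\mathbb R$. Necessarily $\alpha\ge1$.

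We work in the following general setting. Let $L_1,\dots,L_m:\mathbb R^N\to\mathbb R^d$ be linear maps, $K$ of them distinct, and let $\mu=\max_i\|L_i\|^2>0$. Let $T$ be a subset of the unit ball with $\sum_i|L_ix|^2\le1$ for all $x\in T$. For independent $\alpha$-sub-Gaussian vectors $\xi_i$, put
$$\Delta(T)=\sup_{x\in T}\Big|\sum_{i}\big(\langle\xi_i,L_ix\rangle^2-|L_ix|^2\big)\Big|.$$
For $L_i\mathcal X=\mathcal X\times_3B_i$, the values of $K$ and $\mu$ agree with Definition 2, and $\Delta(T_r)=\delta_r$.

**Definition 4 (Sequential width).** An *adapted sum* is a finite sum $Z=\sum_tw_tL_{i_t}^T\gamma_t$ for which there is a filtration $(\mathcal H_t)$ with two properties:

- the index $i_t$ and the square-integrable weight $w_t$ are $\mathcal H_{t-1}$-measurable;
- $\gamma_t$ is $\mathcal H_t$-measurable and, on $\{w_t\ne0\}$, is standard Gaussian conditionally on $\mathcal H_{t-1}$.

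The sequential width $W(T)$ is the least $W$ such that every adapted sum satisfies
$$\mathbb E\sup_{x\in T}|\langle Z,x\rangle|\le W\Big(\mathbb E\sum_tw_t^2\Big)^{1/2}.$$

This is a weighted Gaussian analogue of the sequential complexities of Rakhlin, Sridharan and Tewari [11].

We write $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. We use the chain rule, data processing, and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. We also use two facts about a standard Gaussian vector $g$.

- **Concentration [13].** If $F$ is $\lambda$-Lipschitz, then $\|F(g)-\mathbb EF(g)\|_{L_p}\le C\lambda\sqrt p$.
- **Talagrand's transport inequality [12].** Any random vector $Y$ can be coupled with $g$ so that $\mathbb E|Y-g|^2\le2\,\mathrm{KL}(Y\|g)$. Optimal couplings can be chosen measurably in a parameter [14, Corollary 5.22].

The next lemma is the usual reduction to a decoupled Gaussian chaos; compare [5].

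**Lemma 1 (Decoupling).** Let $T$ be finite, let $g_i,g_i'$ be independent standard Gaussian vectors, and put
$$D=\max_{x\in T}\Big|\sum_i\langle g_i,L_ix\rangle\langle g_i',L_ix\rangle\Big|.$$
Then $\|\Delta(T)\|_{L_p}\le C\alpha^2\|D\|_{L_p}$ for $p\ge1$.

*Proof.* The variables $\Delta(T)$ and $D$ are the values of one seminorm at $(\xi_i\xi_i^T-I)_i$ and at $(g_ig_i'^T)_i$. We use symmetrization and the tail comparison principle [13, Lemma 4.6]. The latter says that, in a sum with independent symmetric coefficients, one may pass to coefficients whose tails dominate up to a factor $C$, at the cost of a factor $C$ in $L_p$.

For the off-diagonal part, let $P_i$ be independent uniformly random coordinate projections. The off-diagonal part of $\xi_i\xi_i^T$ equals $4\mathbb E_P[P_i\xi_i\xi_i^T(I-P_i)]$. Given the $P_i$, the second factor $\xi_i$ may be replaced by an independent copy $\xi_i'$. The resulting matrix is a conditional expectation of $\xi_i\xi_i'^T$. By Jensen's inequality it suffices to bound $4(\xi_i\xi_i'^T)_i$. Tail comparison replaces $\xi$ by $g$ and then $\xi'$ by $g'$, each at cost $C\alpha$.

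For the diagonal part, the variables $\xi_{ia}^2-1$ are centered and subexponential at scale $\alpha^2$. Tail comparison replaces them by $g_{ia}g'_{ia}$ at cost $C\alpha^2$. Finally, the diagonal of $g_ig_i'^T$ is the average of $(S_ig_i)(S_ig_i')^T$ over diagonal sign matrices $S_i$, and Jensen's inequality applies again. ∎

**Lemma 2 (Moments of adapted sums).** For every adapted sum $Z$, every finite family $\mathbb A$ of vectors and every $q\ge2$,
$$\mathbb E\Big(\operatorname*{avg}_{a\in\mathbb A}|\langle Z,a\rangle|^q\Big)^{2/q}\le q\,\mathbb E\sum_tw_t^2\max_{a\in\mathbb A}|L_{i_t}a|^2 .$$

*Proof.* Fix $s>0$. Put $A(z)=s+\operatorname{avg}_a|z_a|^q$ and $\Phi=A^{2/q}$. Differentiating twice and dropping a nonpositive term gives
$$\nabla^2\Phi(z)[h,h]\le2(q-1)A(z)^{2/q-1}\operatorname{avg}_a|z_a|^{q-2}h_a^2 .$$
Let $h$ be centered Gaussian with covariance $\Sigma$ and coordinate variances at most $V$. Since $\operatorname{avg}_a|z_a|^{q-2}\le A(z)^{1-2/q}$, we have $\operatorname{tr}(\Sigma\nabla^2\Phi)\le2qV$ everywhere. Hence
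$$\mathbb E\Phi(z+h)-\Phi(z)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\Phi(z+\sqrt u\,h)\big)\,du\le qV .$$
Apply this conditionally to each term of $Z$, and let $s\to0$. ∎

## 4 Main results

We first compute the sequential width of the two tensor classes. This estimate plays the role that the covering number plays in [1].

**Lemma 3 (Width of low-tubal-rank tensors).** For every tube code,
$$W(T_r)^2\le C\tau\,r(n_1+n_2),\qquad W(T_r^\circledast)^2\le C\nu\,r(n_1+n_2).$$

*Proof.* Put $q=2(n_1+n_2)$. Take $1/4$-nets of the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$, with at most $9^q$ pairs $(u,v)$ in total. For each $\omega$, let $\mathbb A_\omega$ be the family of real tensors $a=\operatorname{Re}(\bar u\otimes v\otimes\bar f_\omega)$ indexed by these pairs. Then $\langle Z,a\rangle=\operatorname{Re}u^*\hat Z_\omega v$ and $|L_ia|\le|B_if_\omega|$. The usual net bound gives
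$$\|\hat Z_\omega\|\le2\max_{a\in\mathbb A_\omega}|\langle Z,a\rangle|\le18\Big(\operatorname*{avg}_{a\in\mathbb A_\omega}|\langle Z,a\rangle|^q\Big)^{1/q}. \tag{5}$$

For $\mathcal X\in T_r$ we have $\langle Z,\mathcal X\rangle^2\le r\sum_\omega\|\hat Z_\omega\|^2$. By (5) and Lemma 2,
$$\mathbb E\sum_\omega\|\hat Z_\omega\|^2\le Cq\,\mathbb E\sum_tw_t^2\sum_\omega|B_{i_t}f_\omega|^2\le Cq\tau\,\mathbb E\sum_tw_t^2 .$$
This proves the first bound.

For $\mathcal X\in T_r^\circledast$, interpolation between the nuclear and Frobenius norms bounds the Schatten norm of $\hat X$ with exponent $q/(q-1)$ by $(rn_3)^{1/2-1/q}$. By Hölder's inequality,
$$|\langle Z,\mathcal X\rangle|\le(rn_3)^{1/2-1/q}\Big(n_1\sum_\omega\|\hat Z_\omega\|^q\Big)^{1/q}\le2\sqrt{rn_3}\,\Big(\operatorname*{avg}_\omega\|\hat Z_\omega\|^q\Big)^{1/q}.$$
Now use (5) and apply Lemma 2 to the union of the families $\mathbb A_\omega$, on which $|L_ia|^2\le\nu/n_3$. ∎

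The next two lemmas concern the general setting. In both, $T$ is finite and
$$W=W(T),\qquad\Theta^2=W^2+\mu\log(2K),\qquad\eta_j=2^{-j}\sqrt\mu .$$

**Lemma 4 (Approximation at all scales).** Let $X$ be a random element of $T$. There are increasing $\sigma$-fields $\mathcal F_j$, generated by observations that depend only on $X$ and independent noise, and $\mathcal F_j$-measurable vectors $X^j$ with $X^0=0$, such that
$$\max_i|L_i(X-X^j)|\le\eta_j\quad(j\ge0),\qquad\sum_{j\ge1}\eta_j^2\,I(X;\mathcal F_j)\le C\Theta^2 .$$

**Remark 1.** The whole sum over scales is bounded by $C\Theta^2$. Bounding its terms separately would lose a logarithm. The steps of type (b) below form a mistake-bound argument of perceptron type. Online encodings have been used for bounded orthonormal systems by Burstein, Iosevich and Krause [16, 17], following the multiscale approximations of Bourgain and of Haviv and Regev [15]. The steps of type (a) are a discrete form of Eldan's stochastic localization [18], analyzed by the standard device of resampling from the posterior. Chaining with mutual information appears in [19].

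*Proof.* We build a record of observations of $X$ in stages $j=1,2,\dots$. Let $M$ be the conditional mean of $X$ given the current record, and let $v_i$ be the conditional mean of $|L_i(X-M)|^2$. Put $\sigma=2\sqrt\mu$. During stage $j$, repeat the following.

- **(a)** If $v_i>\eta_j^2/4$ for some $i$, take the least such $i$ and record $Y=L_iX+\sigma\gamma$, where $\gamma$ is a fresh standard Gaussian vector.
- **(b)** Otherwise, record the least $i$ with $|L_i(X-M)|>\eta_j$, or record $0$ if there is none. In the latter case, set $X^j$ equal to the vector $M$ just tested and end the stage.

Let $\mathcal F_j$ be generated by the record at the end of stage $j$. The approximation property is then immediate. We must show that every stage ends, and bound the information.

Let $M_t$ be the conditional mean after step $t$. Let $\iota_t$ be the mutual information between $X$ and the $t$-th observation, computed under the conditional law given the preceding record.

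*Steps of type (a).* Suppose step $t$ has type (a), with map $L=L_{i_t}$ and variance $v=v_{i_t}$. Write $\mathbb E_{t-1}$ for expectation given the preceding record. Comparing the law of $Y$ with $N(LM_{t-1},\sigma^2I)$ gives
$$\iota_t\le v/(2\sigma^2). \tag{6}$$
The set $LT$ has diameter at most $\sigma$. Pinsker's inequality therefore gives $\mathbb E_{t-1}|L(M_t-M_{t-1})|^2\le\sigma^2\iota_t/2\le v/4$, and so
$$\mathbb E_{t-1}|L(X-M_t)|^2\ge3v/4 .$$

Using a fresh uniform variable $U_t$, draw $X_t'$ from the conditional law of $X$ given the record after step $t$. Put $\gamma_t'=(Y-LX_t')/\sigma$. Let $\mathcal H_t$ be generated by that record and by $U_1,\dots,U_t$. The uniform variables carry no information about $X$. Given $\mathcal H_{t-1}$, the pairs $(X_t',Y)$ and $(X,Y)$ have the same law, so $\gamma_t'$ is standard Gaussian. Since $\gamma_t'=\gamma+L(X-X_t')/\sigma$,
$$\mathbb E_{t-1}\langle\gamma_t',LX\rangle=\sigma^{-1}\mathbb E_{t-1}|L(X-M_t)|^2\ge\frac{3v}{4\sigma}.$$

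Set $w_t=v/\sigma$ at steps of type (a), and $w_t=0$ at other steps. For each $n$, the sum $Z=\sum_{t\le n}w_tL_{i_t}^T\gamma_t'$ is adapted, and
$$\frac34\,\mathbb E\sum_{t\le n}w_t^2\le\mathbb E\langle Z,X\rangle\le W\Big(\mathbb E\sum_{t\le n}w_t^2\Big)^{1/2}.$$
Hence $\mathbb E\sum_tw_t^2\le2W^2$.

A step of type (a) in stage $j$ has $v>\eta_j^2/4$. So each stage contains finitely many such steps almost surely, and by (6) each of them satisfies $\eta_j^2\iota_t\le2w_t^2$. Writing $j(t)$ for the stage of step $t$, we obtain
$$\mathbb E\sum_{t\text{ of type (a)}}\eta_{j(t)}^2\iota_t\le4W^2. \tag{7}$$

*Steps of type (b).* Let $s_1<s_2<\cdots$ be the times just before these steps. They are finite stopping times. Suppose the $k$-th such step occurs in stage $j$ and records $i\ne0$. At time $s_{k+1}$ the stage is still $j$. The conditional law of $X$ is then supported on $\{x:|L_i(x-M_{s_k})|>\eta_j\}$, and it has $v_i\le\eta_j^2/4$. The bias-variance identity gives
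$$\mu|M_{s_{k+1}}-M_{s_k}|^2\ge|L_i(M_{s_{k+1}}-M_{s_k})|^2\ge3\eta_j^2/4 .$$
Since $(M_t)$ is a martingale in the unit ball, $\mathbb E\sum_k|M_{s_{k+1}}-M_{s_k}|^2\le1$. If $N_j$ counts the nonzero indices recorded in stage $j$, it follows that $\sum_j\eta_j^2\,\mathbb EN_j\le4\mu/3$. In particular, every stage ends.

Each stage also records one zero, and $\sum_{j\ge1}\eta_j^2=\mu/3$. A step of type (b) has at most $K+1$ outcomes, so
$$\mathbb E\sum_{t\text{ of type (b)}}\eta_{j(t)}^2\iota_t\le\tfrac53\,\mu\log(K+1). \tag{8}$$

*Conclusion.* The entropy of the conditional law of $X$ is bounded, and its conditional expected decrease at step $t$ is $\iota_t$. Optional stopping gives $I(X;\mathcal F_j)=\mathbb E\sum_{t:\,j(t)\le j}\iota_t$. Since $\sum_{j\ge k}\eta_j^2=\frac43\eta_k^2$, the lemma follows from (7) and (8). ∎

**Lemma 5 (Transport to an adapted sum).** Let $g=(g_i)_{i\le m}$ be standard Gaussian, and let $X\in T$ depend on $g$ in any way. Let $\mathcal E_1\subset\dots\subset\mathcal E_J$ be $\sigma$-fields, and let $S_1,\dots,S_J$ be disjoint random sets of indices. Suppose that $S_j$ and $(w_i,y_i)_{i\in S_j}$ are $\mathcal E_j$-measurable, and that
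$$|L_iX-y_i|\le a\eta_j\qquad(i\in S_j).$$
Set $w_i=0$ for the remaining indices, and assume $\|w\|_{L_2}<\infty$. Then
$$\mathbb E\sum_iw_i\langle g_i,L_iX-y_i\rangle\le\|w\|_{L_2}\Big[W+a\Big(2\sum_j\eta_j^2\,I(g;\mathcal E_j)\Big)^{1/2}\Big].$$

*Proof.* Let $\mathcal G_j$ be generated by $\mathcal E_j$ and the vectors $g_i$ with $i\in S_1\cup\dots\cup S_{j-1}$. Given $\mathcal E_j$, the sets $S_1,\dots,S_j$ are fixed. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(g_{S_j}\mid\mathcal G_j)\,\big\|\,N(0,I)\big)\le I(g;\mathcal E_j).$$
Apply the transport inequality conditionally on $\mathcal G_j$, using a fresh uniform variable $U_j$ to realize the coupling. This produces vectors $\tilde g_{S_j}$ that are standard Gaussian given $\mathcal G_j$ and $U_1,\dots,U_{j-1}$. They are determined by $\mathcal G_j$, $g_{S_j}$ and $U_j$, and they satisfy
$$\mathbb E|g_{S_j}-\tilde g_{S_j}|^2\le2I(g;\mathcal E_j).$$

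For $j=1,\dots,J$ in turn, reveal $\mathcal G_j$ and $U_1,\dots,U_{j-1}$, and then reveal the vectors $\tilde g_i$, $i\in S_j$, one at a time. In this filtration $\sum_iw_iL_i^T\tilde g_i$ is an adapted sum, and $y_i$ is known before $\tilde g_i$. Thus
$$\mathbb E\sum_iw_i\langle\tilde g_i,L_iX\rangle\le W\|w\|_{L_2},\qquad\mathbb E\sum_iw_i\langle\tilde g_i,y_i\rangle=0 .$$
Replacing $\tilde g$ by $g$ costs at most $a\,\mathbb E\sum_j\sum_{i\in S_j}|w_i|\,\eta_j\,|g_i-\tilde g_i|$. The Cauchy–Schwarz inequality completes the proof. ∎

We can now state the main results.

**Theorem 1 (Deviation inequality).** In the setting of Section 3, for every $p\ge1$,
$$\|\Delta(T)\|_{L_p}\le C\alpha^2(\Theta_p+\Theta_p^2),\qquad\Theta_p^2=W(T)^2+\mu\big(\log(2K)+p\big).$$

**Theorem 2 (t-RIP for every tube code).** Fix $\delta,\varepsilon\in(0,1)$ and any tube code. Let the tensors $\mathcal A_i$ in (4) be independent and $\alpha$-sub-Gaussian. If
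$$\tau\,r(n_1+n_2)+\mu\log(2K/\varepsilon)\le c\,\alpha^{-4}\delta^2, \tag{9}$$
then $\delta_r\le\delta$ with probability at least $1-\varepsilon$. If (9) holds with $\nu$ in place of $\tau$, then $\Delta(T_r^\circledast)\le\delta$ with probability at least $1-\varepsilon$.

**Corollary 1.** Consider frame-by-frame sensing, or any separable ensemble with $m\le n_1n_2n_3$. Then $\delta_r\le\delta$ with probability at least $1-\varepsilon$ provided that
$$m\ge C\alpha^4\delta^{-2}n_3\big(r(n_1+n_2)+\log(n_3/\varepsilon)\big). \tag{10}$$

**Corollary 2.** Suppose that $\nu\,r(n_1+n_2)+\mu\log(2K/\varepsilon)\le c\alpha^{-4}$. With probability at least $1-\varepsilon$, for every $\mathcal X$ of average rank at most $r$ and every error with $|e|\le\beta$, each solution $\mathcal X^\sharp$ of (1) satisfies $\|\mathcal X^\sharp-\mathcal X\|_F\le3\beta$.

**Remark 2.** For the dense code, (9) reduces to (2), so Theorem 2 contains the main theorem of [1]. Corollary 1 needs no incoherence between the code and the Fourier basis, and no code vector has to be repeated.

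**Remark 3.** The chaos bound of [5] cannot give (10). To certify $\delta_r\le\delta$, it requires $\gamma_2(T_r,\max_i|L_i\cdot|)\le C\delta$. Here $\gamma_2=\inf\sup_x\sum_s2^{s/2}\operatorname{dist}(x,\mathbb T_s)$, with the infimum over sets $\mathbb T_s$ of size at most $2^{2^s}$. For frame-by-frame sensing with $n_3\ge5$, we claim that
$$\gamma_2^2\ge c\,r(n_1+n_2)\,n_3\log n_3/m .$$

To see this, put $d_0=r\max(n_1,n_2)$ and restrict every frame to the same $r$ rows or columns, a space of dimension $d_0$. Choose disjoint groups of $4^j$ frames for $j=1,\dots,J$, with $J\ge c\log n_3$ and one frame left over. Draw the frames in group $j$ independently and uniformly from the ball of radius $a_j=2^{-j}J^{-1/2}$. Use the spare frame to make the total norm one. The result lies in $T_r$.

This random tensor is within distance $a_j/(4\sqrt{m_0})$ of a given point with probability at most $4^{-d_04^j}$. For $s=\lfloor\log_2(d_04^j)\rfloor$, its expected distance from $\mathbb T_s$ is therefore at least $a_j/(8\sqrt{m_0})$. Summing over $j$ gives $\gamma_2\ge c\sqrt{d_0J/m_0}$, as claimed.

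**Remark 4.** One could instead apply the same masks to every frame. Then $\delta_r$ is at most the matrix isometry constant of order $2r$, as one sees from the real and imaginary parts of each $\hat X_\omega$. No $\log n_3$ appears in that design. However, when $m<n_1n_2n_3$ it annihilates a nonzero tensor whose frames are all equal. That tensor has average rank at most one if $n_3\ge\min(n_1,n_2)$, so Corollary 2 fails for repeated masks.

*Proof of Theorem 1.* By monotone convergence we may assume that $T$ is finite. We may also add $0$ to $T$. By Lemma 1 it suffices to bound $\|D\|_{L_p}$.

Let $X$ be any $T$-valued function of $(g,g')$, and apply Lemma 4. Data processing gives
$$I(g,g';\mathcal F_j)\le I(X;\mathcal F_j). \tag{11}$$

*Step 1: a scale for each row.* Define
$$j_i=\min\{j:\ |L_iX^j|>2\eta_j\}.$$
If $L_iX=0$, then $j_i=\infty$, and we omit this row from all sums. For the other rows, $j_i\ge1$, and $j_i$ is bounded because $T$ is finite. Also $\{j_i=j\}\in\mathcal F_j$. The approximation property at scales $j_i$ and $j_i-1$ gives
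$$\eta_{j_i}<|L_iX|\le6\eta_{j_i}.$$
Put $y_i^0=0$ and $y_i^l=L_iX^{j_i+l}$ for $l\ge1$, and let $z_i^l=L_iX-y_i^l$. For every $l\ge0$,
$$|z_i^l|\le6\eta_{j_i+l},\qquad\sum_i\eta_{j_i+l}^2\le4^{-l}. \tag{12}$$
For a given $l$, we will apply Lemma 5 with the $\mathcal F_j$-measurable sets $S_j=\{i:j_i+l=j\}$.

*Step 2: size of the residuals.* We claim that, for $l\ge0$,
$$\Big(\mathbb E\sum_i\langle g_i,z_i^l\rangle^2\Big)^{1/2}\le C(\Theta+2^{-l}), \tag{13}$$
and likewise for $g'$.

Put $u_i=\langle g_i,z_i^l\rangle$. For $i\in S_j$, let $q_i$ be $u_i/\eta_j$ rounded toward zero to an integer, and put $w_i=\eta_jq_i$. Then $w_i^2\le w_iu_i$, and $|u-w|\le2^{-l}$ by (12).

Let $\mathcal E_j$ be generated by $\mathcal F_j$ and the integers $q_i$ with $i\in S_1\cup\dots\cup S_j$. Bound the conditional entropy of these integers by their cross-entropy against the product of the laws $2^{-|q|}/3$ on $\mathbb Z$. With (11), this gives
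$$I(g;\mathcal E_j)\le I(X;\mathcal F_j)+\mathbb E\sum_{k\le j}\sum_{i\in S_k}(2+|q_i|).$$
Multiply by $\eta_j^2$ and sum over $j$. Lemma 4, (12) and the Cauchy–Schwarz inequality yield
$$\sum_j\eta_j^2I(g;\mathcal E_j)\le C\big(\Theta^2+4^{-l}+2^{-l}\|w\|_{L_2}\big).$$
Lemma 5, with $y_i=y_i^l$ and $a=6$, now gives
$$\|w\|_{L_2}^2\le\mathbb E\sum_iw_iu_i\le C\|w\|_{L_2}\Big(\Theta+2^{-l}+\sqrt{2^{-l}\|w\|_{L_2}}\Big).$$
The norm $\|w\|_{L_2}$ is finite, so it is at most $C(\Theta+2^{-l})$. This proves (13).

*Step 3: the expectation of $D$.* Write $Q(z,z')=\sum_i\langle g_i,z_i\rangle\langle g_i',z_i'\rangle$. For $l\ge1$, put $h^l=z^{l-1}-z^l=y^l-y^{l-1}$. Then
$$Q(z^{l-1},z^{l-1})-Q(z^l,z^l)=Q(z^{l-1},h^l)+Q(h^l,z^l). \tag{14}$$
For the first term on the right, apply Lemma 5 with
$$\mathcal E_j=\mathcal F_j\vee\sigma(g'),\qquad w_i=\langle g_i',h_i^l\rangle,\qquad y_i=y_i^{l-1},\qquad a=12 .$$
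For $i\in S_j$, both $y_i^{l-1}$ and $y_i^l$ are $\mathcal F_j$-measurable, as required. Since $g$ and $g'$ are independent, (11) gives $I(g;\mathcal E_j)=I(g;\mathcal F_j\mid g')\le I(X;\mathcal F_j)$. By (13) for $g'$ at levels $l-1$ and $l$, we have $\|w\|_{L_2}\le C(\Theta+2^{-l})$. Hence
$$\mathbb EQ(z^{l-1},h^l)\le C\Theta(\Theta+2^{-l}).$$
Exchanging $g$ and $g'$, and taking $y_i=y_i^l$, gives the same bound for the second term.

Let $l_*\ge0$ be the least integer with $2^{-l_*}\le\Theta$. For $1\le l\le l_*$ we have $\Theta<2^{1-l}$, so the expectations in (14) sum to at most $C\Theta$. By (13) and the Cauchy–Schwarz inequality, $\mathbb EQ(z^{l_*},z^{l_*})\le C\Theta^2$. Therefore
$$\mathbb E\sum_i\langle g_i,L_iX\rangle\langle g_i',L_iX\rangle\le C(\Theta+\Theta^2).$$
Choose $X$ to maximize the sum. Since $0\in T$ and $g$ is symmetric, $\mathbb ED$ is at most twice the left side.

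*Step 4: higher moments.* Let $\Lambda(g)=\max_{x\in T}(\sum_i\langle g_i,L_ix\rangle^2)^{1/2}$. Apply (13) with $l=0$ and with $X$ the maximizer in $\Lambda$. This gives $\mathbb E\Lambda\le C(1+\Theta)$. The function $\Lambda$ is $\sqrt\mu$-Lipschitz, so $\|\Lambda\|_{L_p}\le C(1+\Theta_p)$.

For fixed $g'$, the variable $D$ is $\sqrt\mu\,\Lambda(g')$-Lipschitz in $g$. The function $\mathbb E_gD$ is $\sqrt\mu\,\mathbb E\Lambda$-Lipschitz in $g'$. Two applications of Gaussian concentration give
$$\|D\|_{L_p}\le\mathbb ED+C\sqrt{p\mu}\,\|\Lambda\|_{L_p}\le C(\Theta_p+\Theta_p^2).\qquad∎$$

*Proof of Theorem 2 and Corollary 1.* Take $p=\max\{1,\log(1/\varepsilon)\}$. By Markov's inequality, $\Delta\le e\|\Delta\|_{L_p}$ with probability at least $1-\varepsilon$. Inserting Lemma 3 into Theorem 1 proves Theorem 2.

In Corollary 1, $\mu=\tau=n_3/m$. Either $K=n_3$, or $K\le n_1n_2n_3$ and hence $\log K\le\log n_3+n_1+n_2$. In both cases (10) implies (9). ∎

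*Proof of Corollary 2.* By Theorem 2 we may assume that $\Delta(T_{4r}^\circledast)\le1/2$. We use the standard cone argument [21]. Put $\mathcal H=\mathcal X^\sharp-\mathcal X$ and $R=rn_3$, so that $\operatorname{rank}\hat X\le R$. Minimality and Mirsky's inequality for the singular values $s_k$ give
$$\|\hat X\|_*\ge\|\hat X+\hat H\|_*\ge\sum_k|s_k(\hat X)-s_k(\hat H)|\ge\|\hat X\|_*-\sum_{k\le R}s_k(\hat H)+\sum_{k>R}s_k(\hat H).$$
Thus $\|\hat H\|_*\le2\sqrt R\,\|\mathcal H\|_F$, and $\mathcal H$ is a multiple of an element of $T_{4r}^\circledast$. It follows that $\|\mathcal H\|_F\le\sqrt2\,|\mathfrak M(\mathcal H)|\le2\sqrt2\,\beta$. ∎

## 5 Optimality of the number of measurements

We test the rate by lower bounds and report no simulations. Part (a) below shows that (10) is the exact order for frame-by-frame sensing. Part (b) adapts Welch's trace argument [20]. It shows that the factor $\delta^{-2}$, which a count of degrees of freedom does not detect, is needed by every linear map with $m\le n_1n_2n_3/2$.

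**Theorem 3.** Let $1\le r\le\min(n_1,n_2)$ and $n_1+n_2\ge3$.

(a) Let $\delta,\varepsilon\in(0,1/2]$. If Gaussian frame-by-frame sensing has $\delta_r\le\delta$ with probability at least $1-\varepsilon$, then
$$m\ge c\,\delta^{-2}n_3\big(r(n_1+n_2)+\log(n_3/\varepsilon)\big).$$

(b) Let $r\ge2$ and $0<\delta\le1/4$. Every linear map with $\delta_r\le\delta$ has
$$m\ge\min\Big\{\frac{n_1n_2n_3}{2},\ \frac{r(n_1+n_2)n_3}{64\,\delta^2}\Big\}.$$

*Proof.* (a) Put $d_0=r\max(n_1,n_2)\ge2$. Tensors supported on $r$ fixed rows or columns of the first frame form a $d_0$-dimensional space, and they have tubal rank at most $r$. On this space the map is $m_0^{-1/2}(a_1,\dots,a_{d_0})$, with independent standard Gaussian columns in $\mathbb R^{m_0}$.

If $\delta_r\le\delta$, then $|a_1|^2\ge m_0/2$ and $\sum_{k\ge2}\langle a_1,a_k\rangle^2\le\delta^2m_0^2$. So the variable $\sum_{k\ge2}\langle a_1,a_k\rangle^2/|a_1|^2$, which has law $\chi^2_{d_0-1}$, is at most $2\delta^2m_0$ with probability at least $1/2$. Hence
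$$\delta^2m_0\ge c\,d_0. \tag{15}$$

Next let $\rho=\mathbb P\{\chi^2_{m_0}>(1+\delta)m_0\}$. Testing one entry in each frame gives $(1-\rho)^{n_3}\ge1-\varepsilon$, so $n_3\rho\le2\varepsilon$.

Under $N(0,(1+\delta)I_{m_0})$, the event $\{|a|^2>(1+\delta)m_0\}$ has probability at least an absolute constant $c_0>0$. This law has relative entropy at most $\delta^2m_0/4$ with respect to $N(0,I_{m_0})$. Data processing gives $c_0\log(1/\rho)\le\delta^2m_0/4+\log2$. Therefore $\log(n_3/\varepsilon)\le C(\delta^2m_0+1)$. Together with (15), this proves (a).

(b) Put $N=n_1n_2n_3$, $n_0=\min(n_1,n_2)$ and $H=\mathfrak M^*\mathfrak M-I$. By polarization, $|\langle\mathcal X,H\mathcal Y\rangle|\le\delta$ for unit tensors $\mathcal X,\mathcal Y$ of tubal ranks at most $r-1$ and $1$ respectively.

Let $\mathcal Y$ be a standard basis tensor. The truncated t-SVD of $H\mathcal Y$ at rank $r-1$ retains at least a fraction $(r-1)/n_0$ of its squared norm. Taking its normalization as $\mathcal X$ gives $\|H\mathcal Y\|_F^2\le\delta^2n_0/(r-1)$. Summing over the basis,
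$$\|H\|_F^2\le\frac{N\delta^2n_0}{r-1}.$$
On the other hand, $\mathfrak M^*\mathfrak M$ has rank at most $m$ and trace at least $3N/4$. If $m\le N/2$, then
$$\|H\|_F^2\ge\frac{(3N/4-m)^2}{m}\ge\frac{N^2}{16m}.$$
Comparing the two bounds gives $m\ge(r-1)\max(n_1,n_2)\,n_3/(16\delta^2)$, which implies the claim. ∎

## 6 Conclusion and future work

Independent spatial masks suffice for the t-RIP, and the weights along the tubes can be any fixed equal-norm tight frame. In the compressive range, the only cost compared with a dense ensemble is an additive term of order $\delta^{-2}n_3\log(n_3/\varepsilon)$. This term is necessary for independent Gaussian frame-by-frame sensing.

Two questions are left open. Corollary 2 depends on the spectral parameter $\nu$, and we do not know whether the program (1) recovers all tensors of tubal rank $r$ under the weaker condition (9). Our argument also requires masks with independent entries, so it does not cover the Fourier masks used in magnetic resonance imaging.
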